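# Modified treatment policies on networks with contagious exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modified treatment policy (MTP) acts on the natural value of an exposure. The theory of induced MTPs on networks lets outcomes, but not natural values, respond to neighbors' exposures. We ask what a cross-section identifies when natural values respond too. We use the chain graph model, in which exposures are the equilibrium of a Gibbs sampler and the units' revision rates leave no trace in the data. The long-run effect of an MTP can nevertheless depend on these rates.

Assuming the policy has an equilibrium satisfying an integrability condition, we obtain two classifications. In a linear auto-model on a connected network, a policy that reveals the natural value on some interval is identified for all outcome regressions exactly when it is affine with a common slope. For any smooth positive exposure density, all small additive shifts are identified exactly when exposures interact through unweighted sums over cliques.

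For bounded exposures, weak contagion, and outcomes smooth in an average of at least $K$ neighbors, we give an identified functional within $O(1/K)$ of the mean under any MTP. In the auto-model this order is attained, for a suitable outcome, on every $K$-regular network, by every cap and every continuous, strictly increasing, non-affine policy.

## 1 Introduction

Many policies adjust a choice without dictating it: a subsidy raises the share of electric vehicles that a community would otherwise buy, and a cap lowers emissions that would otherwise exceed it. **Modified treatment policies** formalize such adjustments as functions of the exposure a unit would have chosen, its *natural value* (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013).

Balkus, Delaney and Hejazi (2024) extended MTPs to networks. Their *induced MTP* modifies every exposure and then recomputes the neighborhood summaries on which outcomes depend. Neighboring exposures may be correlated in their model, but one does not cause another. Yet their motivating exposure, electric vehicle uptake, plausibly spreads between neighbors. Modifying one unit's exposure then changes the natural values of others, and the policy acts on those in turn.

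This distinction does not affect the formula identifying the effect of fixing all exposures (Wu and Bhattacharya, 2024), because that intervention discards the exposure mechanism. An MTP retains the mechanism. We therefore ask: **which induced MTPs remain identified from a cross-section when exposures are contagious, and how large is the ambiguity for the others?**

Knowing exactly how each unit responds to its neighbors turns out to be insufficient. It can also matter which units respond more often.

**Contributions.** We work in the chain graph model of contagion, and for the first two results we assume an equilibrium condition (Assumption 2).

First, an MTP is identified for all outcome regressions exactly when its modified conditional laws are compatible. This holds even though each outcome sees only one exposure and one summary (Theorem 1).

Second, we solve the compatibility equations in two directions. We classify the identified policies in linear auto-models, among policies that reveal the natural value on some interval (Theorem 2). We also classify the smooth exposure laws that identify small additive shifts (Theorem 3). Both classifications give explicit counterfactual laws.

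Third, for bounded exposures, weak contagion and smooth outcomes, the ambiguity is $O(1/K)$ when each unit averages at least $K$ neighbors (Theorem 4). In the auto-model we prove a matching lower bound, for a suitable outcome, on every regular network and for two broad classes of nonlinear policies (Theorem 5). That bound does not shrink as units are added at a fixed degree.

**Outline.** Section 2 reviews earlier work. Section 3 gives the model and the results, Section 4 an exactly solvable example, and Section 5 the limitations. Proofs are in the Supplementary Material.

## 2 Background

We observe covariates $\mathbf L$, exposures $\mathbf A$ and outcomes $\mathbf Y$ for $n$ units on an undirected network without loops. Unit $i$ has neighbors $F_i$ and an exposure in an interval $\mathcal A$. Its exposure summary $S_i=s_i(\mathbf A)$ is a measurable, possibly vector-valued function of $(A_j)_{j\in F_i}$. Its covariate summary $L_i^s$ may include its own covariates. We condition on the network and, unless stated otherwise, on $\mathbf L$.

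### 2.1 Modified Treatment Policies

An MTP is a collection of Borel maps $d_i=d(\cdot,L_i):\mathcal A\to\mathcal A$.

**Example 1 (Shifts).** The additive shift is $d(a)=a+\delta$ and the multiplicative shift is $d(a)=\gamma a$.

**Example 2 (Threshold policies).** On $[0,1]$, with $0<\delta<\tau<1$, the cap is $d(a)=\min(a,\tau)$ and the piecewise shift is $d(a)=a-\delta\,1\{a>\tau\}$.

A nondegenerate interval is *revealing* for $d_i$ if none of its points shares its image with another point of $\mathcal A$. Each of these examples has a revealing interval, provided $\gamma\ne0$.

In longitudinal MTPs, natural values already respond to earlier modifications (Díaz et al., 2023). There the sequence of exposures is observed, whereas we see only one cross-section.

### 2.2 Causal Inference Under Contagion

Lauritzen and Richardson (2002) interpret the undirected part of a chain graph as the equilibrium of a Gibbs sampler. Ogburn et al. (2020) and Tchetgen Tchetgen et al. (2021) apply this interpretation to networks. Bhattacharya and Sen (2024) develop mean-field methods for interacting outcomes.

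The closest work is Sherman et al. (2020). They replace some of the sampler's equations by policies, and obtain the counterfactual law by running the new sampler. We study natural-value policies and ask when, and by how much, the result depends on how the sampler is run.

It is known that conditional laws need not be compatible (Arnold and Press, 1989), and that a sampler with incompatible conditionals can have a limit depending on the update order (Chen and Ip, 2015; Kuo and Wang, 2019). The equivalence of (ii) and (iii) in Theorem 1 belongs to that circle of ideas. It does not say whether outcomes can detect the dependence, which MTPs avoid it, or how large it is on a network.

## 3 Methodology

Unit $i$ revises its exposure at the times of an independent Poisson process of rate $\lambda_i>0$. Outcomes are generated at the time of observation:

$$A_i\leftarrow f_A(S_i,L_i^s,\varepsilon),\qquad Y_i=f_Y(A_i,S_i,L_i^s,\varepsilon_{Y_i}).\tag{1}$$

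Each revision uses a fresh independent error. The outcome errors are independent of the covariates and of the exposure process. Let $g_i(\cdot\mid s)>0$ be the density of the natural value $f_A(s,L_i^s,\varepsilon)$, and let $m_i(a,s)=E f_Y(a,s,L_i^s,\varepsilon_{Y_i})$.

**Assumption 1 (Chain graph).** There is a positive probability density $p$ on $\mathcal A^n$ such that, for each $i$, the ratio $p(\mathbf a)/g_i(a_i\mid s_i(\mathbf a))$ does not depend on $a_i$.

We observe the system in equilibrium. Hence $\mathbf A\sim p$ for every rate vector $\lambda$, and the data carry no information about $\lambda$. We treat $g_i$ and $m_i$ as known. The observed law determines them almost everywhere, and on the whole support if they are continuous.

### 3.1 Induced Modified Treatment Policies in Equilibrium

Under an MTP, each natural value drawn by unit $i$ is replaced by its image under $d_i$. Let $\kappa_i(\cdot\mid s)$ be the law of that image. As $s$ varies, these laws have the same null sets. They therefore have positive densities $k_i(\cdot\mid s)$ with respect to a common $\sigma$-finite measure $\nu_i$. Put $\nu=\bigotimes_i\nu_i$.

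**Assumption 2 (Equilibrium under the policy).** For every $\lambda$, the modified process has an invariant probability law $q_\lambda$. When the rates are equal, each $\log k_i(A_i\mid S_i)$ is integrable under this law, for some choice of $\nu_i$.

The invariant law is automatically unique (Section S1). If $\mathcal A$ and each $\log g_i$ are bounded, Doeblin's condition gives Assumption 2 for every policy.

The counterfactual mean is

$$\Psi_n(\lambda)=\frac1n\sum_{i=1}^n E_{q_\lambda}\,m_i(A_i,S_i).\tag{2}$$

Its identified set is $\{\Psi_n(\lambda):\lambda\in(0,\infty)^n\}$, and subtracting the observed mean gives the effect. If no $g_i$ depends on $s$, then (2) is the induced MTP mean of Balkus et al. (2024), conditional on $\mathbf L$.

We call the policy **identified** if $\Psi_n(\lambda)$ is constant in $\lambda$ for all bounded measurable $m_1,\dots,m_n$. Model (1) allows all such regressions when the $L_i^s$ are distinct.

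### 3.2 Identification

**Theorem 1 (Identification criterion).** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) The policy is identified.*

*(ii) The joint law $q_\lambda$ does not depend on $\lambda$.*

*(iii) There is a measurable real function $W$ such that, for each $i$, $W(\mathbf a)-\log k_i(a_i\mid s_i(\mathbf a))$ is $\nu$-almost everywhere a function of $\mathbf a_{-i}$.*

*In that case $q_\lambda\propto e^W\nu$.*

Thus any dependence on the rates is visible in the law of some pair $(A_i,S_i)$.

We first apply the criterion to the **linear auto-models** of Besag (1974):

$$g_i(a\mid s)\propto\pi_i(a)e^{as},\qquad s_i(\mathbf a)=\sum_{j\in F_i}J_{ij}a_j,\qquad J_{ij}=J_{ji}\neq0\text{ on edges}.\tag{3}$$

The positive functions $\pi_i$ are arbitrary and may depend on covariates. Gaussian conditional autoregressions are a special case.

**Theorem 2 (Identified policies).** *Suppose (3) and Assumptions 1 and 2 hold on a connected network with $n\ge2$, and each $d_i$ has a revealing interval. The policy is identified if and only if $d_i(a)=b_i+\gamma a$ almost everywhere, with the same $\gamma\ne0$ for all units. In that case the equilibrium density on $\prod_i(b_i+\gamma\mathcal A)$ is*

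$$q(\mathbf a)\propto\prod_i\pi_i\Big(\frac{a_i-b_i}{\gamma}\Big)\exp\Big(\frac1\gamma\sum_{\text{edges }\{i,j\}}J_{ij}a_ia_j\Big).\tag{4}$$

An additive shift may therefore be tailored to covariates, but a multiplier may not. Neither threshold policy in Example 2 is identified.

Next we fix the policy and let the exposure law vary. Write $U=\log p$, and $\Sigma_C=\sum_{i\in C}a_i$ for a set $C$ of units.

**Theorem 3 (Laws that identify shifts).** *Let $\mathcal A=\mathbb R$ and let Assumption 1 hold with $U\in C^\infty$. Suppose Assumption 2 holds for the common additive shifts with $|\delta|<\delta_0$, where $\delta_0>0$. All these shifts are identified if and only if*

$$U(\mathbf a)=\sum_{\text{cliques }C}\phi_C(\Sigma_C)\tag{5}$$

*for smooth univariate functions $\phi_C$. In that case*

$$q(\mathbf a)\propto\exp\sum_C\phi_C(\Sigma_C-\delta).\tag{6}$$

No linear structure is assumed here, so unweighted sums arise as a consequence of identification. Adding $\delta$ to the observed vector would replace $\Sigma_C$ by $\Sigma_C-|C|\delta$. Under contagion, each clique sum is shifted only once.

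Taking logarithms gives the corresponding result for multiplicative shifts on $(0,\infty)$, with products in place of sums.

Identified policies remain scarce outside these models.

**Proposition 1 (Two values determine the policy).** *Let Assumption 1 hold with $U\in C^2$, and suppose $\partial_i\partial_jU$ never vanishes for some edge $\{i,j\}$. Consider policies that satisfy Assumption 2 and apply one continuous, strictly monotone map to all units. Two identified policies of this kind that agree at two exposure values are equal. One that leaves two values unchanged is the identity.*

### 3.3 The Width of the Identified Set

**Assumption 3 (Weak, diffuse contagion).** We have $\mathcal A=[0,1]$ and $S_i=\sum_{j\in F_i}\omega_{ij}A_j$, where $0\le\omega_{ij}\le1/K$ and $\sum_j\omega_{ij}=1$. The first two $s$-derivatives of $g_i$ are bounded by $M$, and

$$\tfrac12\int|\partial_sg_i(a\mid s)|\,da\le\rho<1\quad\text{for all } i, s.$$

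This assumption concerns the observed mechanism and does not restrict the policy. The functions $\mu_i(s)=\int d_i(a)g_i(a\mid s)\,da$ are $\rho$-Lipschitz, so the equations $\bar s_i=\sum_j\omega_{ij}\mu_j(\bar s_j)$ have a unique solution in $[0,1]^n$. Define

$$\psi_n^\dagger=\frac1n\sum_i\int m_i(d_i(a),\bar s_i)\,g_i(a\mid\bar s_i)\,da.\tag{7}$$

This functional does not involve the rates.

**Theorem 4 (Upper bound).** *Let Assumption 3 hold, and let $|\partial_s^rm_i|\le M$ for $r=0,1,2$. For every MTP, $q_\lambda$ exists for all $\lambda$, and*

$$\sup_\lambda|\Psi_n(\lambda)-\psi_n^\dagger|\le C/K,$$

*where $C$ depends only on $\rho$ and $M$.*

The policy need not be continuous or invertible, and the ratios between rates may be arbitrarily large.

**Theorem 5 (Lower bound on every regular network).** *Let $g_i(a\mid s)\propto\pi(a)e^{\beta as}$, where $\pi$ is a bounded positive density on $[0,1]$ and $0<|\beta|<4$. Let all units receive the same policy $d$, of one of two types:*

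*(I) $d$ is continuous, strictly increasing and not affine;*

*(II) $d(a)\le a$ everywhere, with strict inequality on a set of positive measure and equality on a revealing interval.*

*There are constants $c>0$ and $\eta\in(0,1)$, and a bounded function $w(a,s)$ with two bounded $s$-derivatives, depending only on $(\pi,\beta,d)$, with the following property.*

*Take any $K\ge1$ and any $K$-regular network, with $S_i$ the average over neighbors. Let the $L_i$ be independent Bernoulli$(\eta)$ variables and let $m_i=L_iw$. Put $\lambda_i^*=1$ if $L_i=1$, and $\lambda_i^*=\eta$ otherwise. Then*

$$E_{\mathbf L}\big[\Psi_n(1,\dots,1)-\Psi_n(\lambda^*)\big]\ge c/K.$$

Type (II) includes both policies of Example 2. The model satisfies Assumption 1, and Assumption 3 with $\rho=|\beta|/4$. The expected width of the identified set is therefore of exact order $1/K$, whatever the size or shape of the network.

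The two rate patterns give the same law for the data. Hence every estimator has mean absolute error at least $c/(2K)$ under one of them. In this model, a mean absolute error of order $n^{-1/2}$ is impossible whenever $K^2/n\to0$. This is the range of degrees covered by the central limit theorem that Balkus et al. (2024) use in the absence of contagion.

## 4 Illustrative Example: A Gaussian Network

Take disjoint copies of the complete bipartite graph with $K$ units on each side. Let $S_i$ be the average over neighbors. Let the natural value be $\beta S_i+\varepsilon$, with standard normal errors and $0<\beta<1$.

The observed exposures are Gaussian, with identical marginals and nonnegative correlations confined to units within distance two. The same data could thus arise from the correlated-error model of Balkus et al. (2024). An additive shift raises the mean exposure by $\delta$ in that model. By (4), it raises the mean by $\delta/(1-\beta)$ under contagion.

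Now multiply exposures on the left side by $\gamma$ and those on the right by $1/\gamma$, where $1<\gamma<1/\beta$. Give the two sides rates $t$ and $1-t$, and take $m(a,s)=as$. Section S5 shows that

$$\Psi_n=\frac{\beta}{2K(1-\beta^2)}\Big[\gamma+\gamma^{-1}+(1-2t)(\gamma-\gamma^{-1})\frac{K-\beta^2}{K+\beta^2}\Big].\tag{8}$$

Without intervention the bracket equals 2. For $\gamma=2$ and $\beta=1/4$, it exceeds 3.8 when $t$ is near zero and is below 1.2 when $t$ is near one. So for every $K$, even the sign of the effect is unidentified.

## 5 Discussion

Under contagion, the shape of an MTP affects whether it is identified. Making a shift piecewise is a common way to protect positivity, and Theorem 2 shows that doing so can cost identification. When weak influence is spread over many neighbors, (7) accounts for the feedback and leaves only a small dependence on timing.

The results have limits. They use the chain graph model with Poisson revisions, and they concern identification rather than the estimation of $g_i$ and $m_i$. Theorem 2 does not cover policies, such as rounding, that have no revealing interval. Theorem 5 constructs a particular outcome regression, and other regressions may have narrower identified sets. We have not determined the width under strong contagion.

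# Supplementary Material

## S1 Proof preliminaries

Let $P_i$ be the Markov operator that redraws $a_i$ from $\kappa_i(\cdot\mid s_i(\mathbf a))$. Put $\bar\lambda=\sum_i\lambda_i$, $\alpha_i=\lambda_i/\bar\lambda$ and $P=\sum_i\alpha_iP_i$. Invariance means $q_\lambda P=q_\lambda$, that is,

$$\sum_i\lambda_iE[P_if-f]=0\quad\text{for all bounded measurable }f.\tag{S1}$$

For $\mathbf A\sim q_\lambda$, let $\mathbf A^{(i)}$ be the vector after one revision by $i$, and let $A_i'$ be its new coordinate. The revision leaves $S_i$ unchanged. Applying (S1) to functions of $a_i$ alone gives

$$A_i'\overset d=A_i.\tag{S2}$$

After any sequence of revisions that includes every unit, the law of the state is equivalent to $\nu$. Such sequences have total weight tending to one in $P^t$. Hence every invariant probability law is equivalent to $\nu$. Two distinct invariant laws would yield mutually singular invariant measures, namely the positive and negative parts of their difference. So $q_\lambda$ is unique.

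The first lemma is a form of the entropy production identity (Schnakenberg, 1976). Let $q$ denote the equal-rate equilibrium and its density, and put $H_i^2=\int(\sqrt q-\sqrt{qP_i})^2\,d\nu$.

**Lemma S1 (Entropy production).** *Under $q$, if each logarithm below is integrable, then*

$$\sum_iE\big[\log k_i(A_i'\mid S_i)-\log k_i(A_i\mid S_i)\big]\ge\sum_iH_i^2.$$

*Proof.* The law of $(\mathbf A,A_i')$ has density $q(\mathbf a)k_i(a_i'\mid s_i)$. Compare it with its image under the exchange of $a_i$ and $a_i'$. The log likelihood ratio is

$$\zeta_i=\big[\log q(\mathbf A)-\log q(\mathbf A^{(i)})\big]+\big[\log k_i(A_i'\mid S_i)-\log k_i(A_i\mid S_i)\big].$$

Its negative part is integrable, and its mean is a Kullback–Leibler divergence. The two laws have $\mathbf a$-marginals $q$ and $qP_i$, so $E\zeta_i\ge H_i^2$.

Let $I$ be an independent uniform index. Then $X=\log q(\mathbf A)$ and $X'=\log q(\mathbf A^{(I)})$ have the same law, and $(X-X')^-$ is integrable. Truncate both variables at $\pm T$. The difference of the truncations has mean zero, and its positive and negative parts increase to those of $X-X'$. Hence $E(X-X')=0$, and the first brackets contribute nothing to $\sum_iE\zeta_i$. ∎

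The second lemma follows the approach of Dobrushin-type covariance estimates (Föllmer, 1982). We need a version that allows incompatible conditionals and is uniform in the rates. Let $\ell_j(f)$ be the largest change in $f$ caused by changing coordinate $j$ alone, and regard $\ell(f)$ as a row vector.

**Lemma S2 (Covariances at arbitrary rates).** *Under Assumption 3, $q_\lambda$ exists, and for all bounded measurable $f,u$,*

$$|\mathrm{Cov}_{q_\lambda}(f,u)|\le\frac1{(1-\rho)^2}\Big(\sum_j\ell_j(f)\ell_j(u)+\frac{\|\ell(f)\|_1\|\ell(u)\|_1}K\Big).$$

*In particular, $\mathrm{Var}(S_i)\le2(1-\rho)^{-2}/K$.*

*Proof.* Applying $d_i$ cannot increase total variation distance, so $\kappa_i(\cdot\mid s)$ and $\kappa_i(\cdot\mid s')$ are within $\rho|s-s'|$ in that distance. Therefore

$$\ell_i(P_if)=0,\qquad\ell_j(P_if)\le\ell_j(f)+\rho\,\omega_{ij}\ell_i(f)\quad(j\ne i).$$

Put $\Lambda=\mathrm{diag}(\lambda)$, $\Omega=(\omega_{ij})$ and $N=\Lambda(I-\rho\Omega)$. Then $\ell(Pf)\le\ell(f)(I-N/\bar\lambda)$. The matrix on the right is nonnegative, with row sums below one. Expanding $f_t=e^{t\bar\lambda(P-I)}f$ in powers of $P$ gives

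$$\ell(f_t)\le\ell(f)e^{-tN}.$$

The right side decays exponentially, uniformly over $|f|\le1$. The law of the process at time $t$ is therefore Cauchy in total variation, and its limit is invariant.

Applying (S1) to $f_tu_t$ gives

$$-\frac d{dt}E[f_tu_t]=\sum_i\lambda_iE\big[\{f_t(\mathbf A^{(i)})-f_t(\mathbf A)\}\{u_t(\mathbf A^{(i)})-u_t(\mathbf A)\}\big].$$

Integrating over $t$ yields $|\mathrm{Cov}(f,u)|\le\ell(f)R\,\ell(u)^\top$, where

$$R=\int_0^\infty e^{-tN}\Lambda e^{-tN^\top}dt.$$

This matrix is symmetric, has nonnegative entries, and solves $NR+RN^\top=\Lambda$. Entry by entry,

$$R_{ii}=\tfrac12+\rho(\Omega R)_{ii},\qquad R_{ij}=\rho\,\frac{\lambda_i(\Omega R)_{ij}+\lambda_j(\Omega R)_{ji}}{\lambda_i+\lambda_j}\quad(i\neq j).$$

The rates enter only as weights in a convex combination. Let $r_1$ be the largest entry of $R$ and $r_0$ the largest off-diagonal entry. Then $r_1\le\frac12+\rho r_1$ and $r_0\le\rho(r_0+r_1/K)$. Thus $r_1\le1/\{2(1-\rho)\}$ and $r_0\le1/\{2K(1-\rho)^2\}$, which proves the bound. ∎

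## S2 Identification

**Proof of Theorem 1.** Clearly (ii) implies (i).

Assume (i). The law of $(A_i,S_i)$ does not depend on $\lambda$. Neither does the law of $(A_i',S_i)$, which is determined by that of $S_i$. Since $q_\lambda\ge\alpha_iq_\lambda P_i$, these two laws are within $1-\alpha_i$ in total variation. Letting $\alpha_i\to1$ shows that they are equal.

By Assumption 2, all the logarithms in Lemma S1 are then integrable, and its left side is zero. Hence $q=qP_i$ for every $i$. This is (iii) with $W=\log q$.

Assume (iii). The $\sigma$-finite measure $\tilde q=e^W\nu$ is invariant under every $P_i$. For $t>0$, the finite measure $\sigma=\min(q_\lambda,t\tilde q)$ satisfies $\sigma P\le\sigma$. The two sides have equal mass, so $\sigma$ is invariant, and by uniqueness it is a multiple of $q_\lambda$. Thus $\min(1,t\,d\tilde q/dq_\lambda)$ is almost everywhere constant for every $t$. It follows that $q_\lambda\propto\tilde q$, proving (ii). ∎

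Subtracting two instances of (iii) gives a necessary condition that does not depend on the choice of the $\nu_i$. Almost everywhere,

$$\log k_i(a_i\mid s_i)-\log k_j(a_j\mid s_j)=(\text{a function of }\mathbf a_{-i})+(\text{a function of }\mathbf a_{-j}).\tag{S3}$$

**Proof of Theorem 2.** For an affine policy with common slope, the logarithm of (4) satisfies (iii).

Conversely, suppose the policy is identified. Fix $s_i^0$ in the range of $s_i$, let $X_i\sim g_i(\cdot\mid s_i^0)$, and let $\nu_i$ be the law of $d_i(X_i)$. Up to a function of $s$, $\log k_i(b\mid s)$ equals

$$\Gamma_i(b,s)=\log E\big[e^{(s-s_i^0)X_i}\mid d_i(X_i)=b\big].$$

For almost every $b$, this is finite on the range of $s_i$. It is strictly convex in $s$ unless the conditional law of $X_i$ is a point mass $h_i(b)$, in which case $\Gamma_i(b,s)=(s-s_i^0)h_i(b)$.

Let $B_i$ be the image of a revealing interval. The point mass case holds almost everywhere on $B_i$, with $h_i$ injective. The restriction of $\nu_i$ to $B_i$ is nonzero and has no atoms.

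Take an edge $\{i,j\}$ and write $J=J_{ij}$. By Fubini's theorem we can fix the other coordinates so that (S3) holds for almost all $(a_i,a_j)=(x,y)$. Then, for some constant $t$ and functions $u,v$,

$$\Gamma_i(x,Jy+t)=Jx\,h_j(y)+u(x)+v(y)\tag{S4}$$

for almost all $x$ and almost all $y\in B_j$.

Choose distinct $x_1,x_2\in B_i$ outside the exceptional sets, and subtract the two equations. This shows that $h_j$ is almost everywhere affine on $B_j$, with nonzero slope

$$\frac1\gamma=\frac{h_i(x_1)-h_i(x_2)}{x_1-x_2}.$$

The equation at $x_1$ then shows that $v$ is also almost everywhere affine on $B_j$.

Now take almost any $x$, not necessarily in $B_i$. By (S4), $\Gamma_i(x,\cdot)$ agrees with an affine function at infinitely many points, so it is not strictly convex. The conditional law is therefore a point mass $h_i(x)$. Comparing slopes in $y$ gives $h_i(x)=x/\gamma+\text{constant}$.

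Since $X_i=h_i(d_i(X_i))$ almost surely, $d_i$ is almost everywhere affine with slope $\gamma$. By symmetry $d_j$ is affine too. Its slope is also $\gamma$, because $h_j$ has slope $1/\gamma$ on $B_j$. Connectedness completes the proof. ∎

**Proof of Theorem 3.** Take each $\nu_i$ to be Lebesgue measure, and let $\mathbf e_i$ be the $i$th coordinate vector. Up to a function of $\mathbf a_{-i}$, $\log k_i$ equals $U(\mathbf a-\delta\mathbf e_i)$. If (5) holds, the exponent in (6) differs from this only through cliques that omit $i$. So (iii) holds.

Conversely, (S3) and continuity give

$$\partial_i\partial_j\{U(\mathbf a-\delta\mathbf e_i)-U(\mathbf a-\delta\mathbf e_j)\}=0\qquad(i\ne j,\ |\delta|<\delta_0).$$

Differentiating at $\delta=0$ yields

$$\partial_i\partial_j(\partial_i-\partial_j)U=0\qquad(i\ne j).\tag{S5}$$

Write $\partial_C=\prod_{i\in C}\partial_i$, and let $\mathcal C$ be the family of nonempty sets $C$ with $\partial_CU\not\equiv0$. This family is closed under taking nonempty subsets. Its members are cliques, because Assumption 1 gives $\partial_i\partial_jU=0$ for distinct non-neighbors.

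Choose a maximal $C\in\mathcal C$. By maximality, $\partial_CU$ depends only on the coordinates in $C$. By (S5), it is annihilated by $\partial_i-\partial_j$ for all $i,j\in C$. It is therefore a smooth function of $\Sigma_C$. Let $\phi_C$ be a $|C|$-fold antiderivative of that function.

The difference $U-\phi_C(\Sigma_C)$ again satisfies (S5), and its family is contained in $\mathcal C\setminus\{C\}$. After finitely many such steps only a constant remains, which we absorb into a singleton term. ∎

**Proof of Proposition 1.** Let $d$ be identified, and fix $x\ne y$. Set all coordinates other than $i,j$ equal to $d(x)$, and suppress them. By (S3) and continuity, all mixed differences of

$$(u,v)\mapsto U(u,d(v))-U(d(u),v)$$

vanish. Put $R(t)=U(t,y)-U(t,x)$ and $\tilde R(t)=U(t,d(y))-U(t,d(x))$. The mixed difference over $\{u,x\}\times\{y,x\}$ gives

$$R(d(u))=R(d(x))+\tilde R(u)-\tilde R(x).$$

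The function $R$ and the right side depend on $d$ only through $d(x)$ and $d(y)$. Since $R$ is strictly monotone, these two values determine $d(u)$. If $d(x)=x$ and $d(y)=y$, then $\tilde R=R$, and so $d(u)=u$. ∎

## S3 The upper bound

**Proof of Theorem 4.** As in other mean-field approximations of expectations (Gast, 2017), a variance bound controls the bias. All constants below depend only on $\rho$ and $M$.

Let $e_i=ES_i$. By (S2), Taylor's theorem at $e_i$, and Lemma S2,

$$Ef(A_i)=E\int f\,d\kappa_i(\cdot\mid S_i)=\int f\,d\kappa_i(\cdot\mid e_i)+O(\|f\|_\infty/K).\tag{S6}$$

Taking $f(a)=a$ gives $e_i=\sum_j\omega_{ij}\mu_j(e_j)+O(1/K)$. Because each $\mu_j$ is $\rho$-Lipschitz, $\max_i|e_i-\bar s_i|=O(1/K)$.

A second Taylor expansion gives

$$Em_i(A_i,S_i)=Em_i(A_i,e_i)+\mathrm{Cov}\{\partial_sm_i(A_i,e_i),S_i\}+O(1/K).$$

The covariance is $O(1/K)$ by Lemma S2, since $S_i$ does not involve $A_i$. Apply (S6) to the first term, replace $e_i$ by $\bar s_i$ at a further cost $O(1/K)$, and average over $i$. ∎

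## S4 The lower bound

**Proof of Theorem 5.** Positive constants $c,C$ depend only on $(\pi,\beta,d)$ and may change between lines. Assumption 3 holds because a variable in $[0,1]$ has mean absolute deviation at most $1/2$, which gives $\frac12\int|\partial_sg|\le|\beta|/4$.

Let $X\sim\pi$. In this section $\nu$ denotes the law of $d(X)$, and we drop unit subscripts from the common kernel. Thus

$$k(b\mid s)=\frac{E[e^{\beta sX}\mid d(X)=b]}{Ee^{\beta sX}}\in[e^{-|\beta|},e^{|\beta|}].$$

The first two $s$-derivatives of $\log k$ are bounded. Define

$$h(b,s)=\frac{E[Xe^{\beta sX}\mid d(X)=b]}{E[e^{\beta sX}\mid d(X)=b]},\qquad w(a,s)=\int\log k(b\mid s)\,\kappa(db\mid s)-\log k(a\mid s).$$

Then $\partial_s\log k(b\mid s)-\beta h(b,s)$ does not depend on $b$. The function $w$ has the required bounds, and $w_i=w(A_i,S_i)$ satisfies $P_iw_i=0$.

Steps 1 to 3 show that $Ew_i$ is at least $c/K$ on average when the rates are equal. Step 4 shows that it is much smaller for units that revise faster than their neighbors.

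*Step 1: Two chords with different slopes.* There are sets $B,B',G,G'$ of positive $\nu$-measure such that

$$\Delta=(x'-x)\{h(y',t)-h(y,t)\}-(y'-y)\{h(x',s)-h(x,s)\}$$

satisfies $\beta\Delta\ge c$ for all $(x,x',y,y')\in B\times B'\times G\times G'$ and $s,t\in[0,1]$. Exchanging $B$ and $B'$ reverses the sign of $\Delta$. So it suffices to bound $\Delta$ away from zero with one sign. We discard $\nu$-null sets as needed.

For type (I), $h(b,s)=d^{-1}(b)$ is continuous and not affine. Take two chords of different slopes, and small neighborhoods of their endpoints in $d([0,1])$.

For type (II), $h(b,s)=b$ on the revealing interval. Take $B,G,G'$ to be subintervals of it, with $G$ and $G'$ a positive distance apart. Let $B'=\{b:h(b,0)-b\ge\epsilon\}$, which has positive measure for small $\epsilon>0$. Since $X\ge d(X)$, we have $h(b,s)-b\ge e^{-|\beta|}\epsilon$ on $B'$. The claim follows from $\Delta=-(y'-y)\{h(x',s)-x'\}$.

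*Step 2: A certificate of incompatibility.* We construct functions with zero conditional means whose sum is nonnegative and has positive expectation. Such functions play the role of the bets that certify the absence of a common prior (Samet, 1998).

For a set $T$ with $\nu(T)>0$, define

$$Q_i^Tf=\frac{1_T(a_i)}{\nu(T)\,k(a_i\mid s_i)}\,P_if,\qquad D_i^T=I-Q_i^T.$$

Then $P_iD_i^T=0$. With $f_{ij}=1_B(a_i)1_G(a_j)$, put

$$V_i=\sum_{j\in F_i}\big(D_i^{B'}D_j^{G'}f_{ij}-D_i^{G'}D_j^{B'}f_{ji}\big).$$

Thus $P_iV_i=0$. Summing over $i$ and exchanging the indices in the second term gives

$$\sum_iV_i=\sum_i\sum_{j\in F_i}\big(Q_i^{B'}Q_j^{G'}-Q_j^{G'}Q_i^{B'}\big)f_{ij}.\tag{S7}$$

Consider one summand, with the other coordinates fixed. Write $k_i(x\mid y)$ for $k(x\mid s_i)$ evaluated at $a_j=y$, and define $k_j(y\mid x)$ similarly. The summand vanishes unless $(a_i,a_j)=(x',y')\in B'\times G'$. There it equals

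$$\frac1{\nu(B')\nu(G')}\int_B\int_G\left[\frac{k_i(x\mid y')\,k_j(y\mid x)}{k_i(x'\mid y')\,k_j(y'\mid x)}-\frac{k_i(x\mid y)\,k_j(y\mid x')}{k_i(x'\mid y)\,k_j(y'\mid x')}\right]\nu(dy)\,\nu(dx).$$

By the mean value theorem, the logarithm of the ratio of the two fractions is $\beta\Delta/K$ for some $s,t\in[0,1]$. Both fractions are at least $e^{-4|\beta|}$. Hence the summand is everywhere at least $(c/K)1_{B'}(a_i)1_{G'}(a_j)$.

Now take equal rates. Applying (S1) to this product of indicators gives

$$2E[1_{B'}(A_i)1_{G'}(A_j)]=E[\kappa(B'\mid S_i)1_{G'}(A_j)]+E[1_{B'}(A_i)\kappa(G'\mid S_j)]\ge c,$$

where we used $k\ge e^{-|\beta|}$ and (S2). There are $nK$ summands in (S7), so

$$\sum_iEV_i\ge cn.\tag{S8}$$

*Step 3: Entropy production is at least $cn/K$.* We bound entropy production by a squared mean divided by a second moment, in the manner of thermodynamic uncertainty relations (Barato and Seifert, 2015).

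The first half of $V_i$ is $D_i^{B'}\{1_B(a_i)Z_i\}$, where

$$Z_i=\sum_{j\in F_i}\xi(a_j,s_j),\qquad\xi(a,s)=1_G(a)-\frac{1_{G'}(a)\,\kappa(G\mid s)}{\nu(G')\,k(a\mid s)}.$$

The function $\xi$ is bounded and uniformly Lipschitz in $s$. Therefore

$$\ell_r(Z_i)\le C\Big(1\{r\in F_i\}+\sum_{j\in F_i}\omega_{jr}\Big).$$

So $\max_r\ell_r(Z_i)\le C$ and $\|\ell(Z_i)\|_1\le CK$. Lemma S2 gives $\mathrm{Var}(Z_i)\le CK$.

For the mean, note that $E\xi(A_j',S_j)=0$. Also, (S2) gives $E\xi(A_j,ES_j)=E\xi(A_j',ES_j)$. Hence

$$|E\xi(A_j,S_j)|\le C\,\mathrm{Var}(S_j)^{1/2}\le CK^{-1/2},$$

and so $EZ_i^2\le CK$.

Since $\ell_i(Z_i)\le C$, the first half of $V_i$ is at most $C(1+|Z_i(\mathbf A)|)$ in absolute value, both at $\mathbf A$ and at $\mathbf A^{(i)}$. The second half is treated identically. Thus $V_i$ has second moment at most $CK$ under both $q$ and $qP_i$.

Its mean under $qP_i$ is zero. The Cauchy–Schwarz inequality gives

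$$|EV_i|=\Big|\int V_i\,d(q-qP_i)\Big|\le H_i\Big(2\int V_i^2\,d(q+qP_i)\Big)^{1/2}\le C\sqrt K\,H_i.$$

Together with (S8), this yields $cn\le C(Kn\sum_iH_i^2)^{1/2}$. By Lemma S1, at equal rates,

$$\frac1n\sum_iEw_i\ge\frac1n\sum_iH_i^2\ge\frac{c_1}K.\tag{S9}$$

*Step 4: Fast units have small $Ew_i$.* Let $\lambda$ be arbitrary. Applying (S1) to $w_i$ and using $P_iw_i=0$ gives

$$\lambda_iEw_i=\sum_{j\in F_i}\lambda_jE[P_jw_i-w_i].$$

For $j\in F_i$, Taylor's theorem gives

$$P_jw_i-w_i=\frac1K\,\partial_sw(A_i,S_i)\{\mu(S_j)-A_j\}+O(K^{-2}).$$

The factor in braces has mean zero by (S2), so the expectation of the product is a covariance. The oscillations of the two factors in coordinate $r$ are at most $C(1\{r=i\}+\omega_{ir})$ and $1\{r=j\}+\omega_{jr}$. These two vectors have bounded sums. Their inner product is at most

$$C\Big(\omega_{ji}+\omega_{ij}+\sum_r\omega_{ir}\omega_{jr}\Big)\le\frac{3C}K.$$

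By Lemma S2 the covariance is $O(1/K)$. Therefore

$$|Ew_i|\le\frac{C_1}{K^2}\sum_{j\in F_i}\frac{\lambda_j}{\lambda_i}.\tag{S10}$$

*Step 5: Comparing the two rate patterns.* At equal rates the equilibrium does not depend on $\mathbf L$, so (S9) gives $E_{\mathbf L}\Psi_n(1,\dots,1)\ge c_1\eta/K$. At rates $\lambda^*$, (S10) gives

$$E_{\mathbf L}|\Psi_n(\lambda^*)|\le\frac{C_1}{nK^2}\sum_i\sum_{j\in F_i}E[L_i(L_j+\eta)]=\frac{2C_1\eta^2}K.$$

Choose $\eta=\min\{1/2,\,c_1/(4C_1)\}$. The difference is then at least $c_1\eta/(2K)$. ∎

## S5 The Gaussian example

Because $\gamma\beta<1$, second moments stay bounded along the chain $P$ started at zero. The chain is Feller, so a weak limit of its time averages is invariant and has finite second moments. By uniqueness, this law is invariant under permutations within each side of a block.

Let $x=EA_iA_j$ for an edge, so that $\Psi_n=x$. Let $v_1$ and $v_2$ be the second moments of the left and right averages in a block. By stationarity, a left unit has second moment $\gamma^2(1+\beta^2v_2)$, and two distinct left units in a block have cross moment $\gamma\beta x$. The same reasoning applies to the right side and to an edge. This gives

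$$\begin{aligned}Kv_1&=\gamma^2(1+\beta^2v_2)+(K-1)\gamma\beta x,\\ Kv_2&=\gamma^{-2}(1+\beta^2v_1)+(K-1)\beta x/\gamma,\\ x&=t\gamma\beta v_2+(1-t)\beta v_1/\gamma.\end{aligned}$$

Put $z_\pm=v_1/\gamma\pm\gamma v_2$. The system becomes

$$(K-\beta^2)z_+=\gamma+\gamma^{-1}+2(K-1)\beta x,\qquad(K+\beta^2)z_-=\gamma-\gamma^{-1},\qquad2x=\beta\{z_++(1-2t)z_-\}.$$

Solving for $x$ gives (8). ∎
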